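# Prescribing the Computation Tree at a Message Passing Node: Sharp Worst-Case and Linear Average-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node in a message passing algorithm computes $n$ outgoing messages, each by a directed rooted tree (DRT) on $n-1$ of the incoming messages. We ask how much computation can be shared when all $n$ DRTs must have one prescribed shape. Lu, He and Tang answered this for their isomorphic DRTs, and we consider arbitrary shapes. The maximum fan-in $m$ and the positive costs $c_k$ of $k$-input nodes are fixed. First, every shape has a structure of complexity at most $\gamma n\log_2 n+O(n)$, where $\gamma=\max_k c_k/\log_2 k$, and this is sharp for every $n$. Second, for the shape of a uniformly random leaf-labelled DRT, the expected lowest complexity is only $\Theta(n)$. Third, if results may be reused only at the same position of the tree, the worst case is unchanged, but a random shape needs $\Theta(n\log\log n)$ with high probability and the best shape needs $\Theta(n\log^* n)$.

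## I. Introduction

Message passing algorithms, such as decoders of low-density parity-check codes, repeat the following computation at each node. From incoming messages $x_1,\ldots,x_n$, the node forms outgoing messages $y_1,\ldots,y_n$, where $y_j$ combines all inputs except $x_j$. Each $y_j$ is computed by a directed rooted tree (DRT). Merging the identical subtrees of these $n$ DRTs gives a *structure*, whose complexity is the total cost of its nodes.

For two-input nodes, He, Cai and Zhou [1] proved that the lowest complexity is $3n-6$. Lu, He and Tang [2] introduced multi-input structures, and Lu, He, Tang and Ma [3] recently improved the tradeoff between complexity and latency for two-input nodes. In these optimization problems the designer chooses the shapes of the DRTs.

When the operation is not associative, however, the shape is part of the function being computed. For example, the decoding threshold of a lookup-table decoder depends on how its tables are arranged in a tree [4]. It is then natural to fix one shape $D$ for all outputs and to choose only the assignment of inputs to leaves.

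Construction 3 of [2] does exactly this for *isomorphic DRTs*, in which all nodes of a level have the same degree. By [2, Theorem 4], the lowest complexity is then $n$ times the cost of a leaf-to-root path, which is $\Theta(n\log n)$. Other shapes can be cheaper. For $n=8$, the shape
$$f\bigl(\cdot,\ f\bigl(f(\cdot,\cdot),\ f(f(\cdot,\cdot),f(\cdot,\cdot))\bigr)\bigr)$$
arises at every output of a balanced star-tree-based structure [1], [2], and needs only $3n-6=18$ nodes. Both examples rely on symmetry. What does an arbitrary shape cost? To our knowledge, this question has not been considered.

We write $C(D)$ for the lowest complexity with prescribed shape $D$. We write $\hat C(D)$ for the lowest complexity when a result may be reused only at the same position of $D$, as is necessary if every position has its own table. For fixed maximum fan-in $m$ and fixed positive node costs $c_k$, we prove the following.

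- **Worst shapes.** Every shape satisfies $C(D)\le \hat C(D)\le\gamma n\log_2 n+O(n)$, where $\gamma=\max_k c_k/\log_2k$. This is sharp for every $n$, and isomorphic DRTs attain it for infinitely many $n$.
- **Typical shapes.** If $D$ is the shape of a uniformly random leaf-labelled DRT, then $\mathbb E\,C(D)=\Theta(n)$, and $C(D)/n$ has a stretched exponential tail. Thus linear complexity requires no global symmetry.
- **Reuse by position.** The minimum of $\hat C(D)$ over all shapes is $\Theta(n\log^*n)$. For the random shape, $\hat C(D)=\Theta(n\log\log n)$ with high probability. Thus linear complexity always requires reuse between different positions.

Several ingredients have earlier sources. For a chain of two-input nodes, our halving step is the divide-and-conquer recursion used for cross-validation in [5]. Grouping of inputs appears in [1], [3]. Linear-algebraic lower bounds for related problems appear in [1], [2], [6], and the passage from rank to disjoint paths is standard [7]. The abundance of repeated subtrees in a random tree was quantified in [8].

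Section II fixes notation, and Section III defines the problem and gives the basic relabelling steps. Sections IV, V and VI prove the three results in turn. Section VII concludes.

## II. Preliminaries

Throughout, $n\ge3$, $N=n-1$, $X=\{x_1,\ldots,x_n\}$, $[i,j]=\{i,\ldots,j\}$ and $[j]=[1,j]$. Logarithms have base two, and $\log^*$ is the iterated logarithm. We fix $m\ge2$ and costs $0<c_2\le\cdots\le c_m$. Implied constants depend only on these. Put
$$\gamma\triangleq\max_{k\in[2,m]}\frac{c_k}{\log k}.$$

### A. Trees and Structures

A DRT is a rooted tree with unordered children and edges directed towards the root. The degree $d(v)$ of a node is its number of children, and internal nodes have degrees in $[2,m]$. The depth of a node is its distance to the root. A *shape* is an unlabelled DRT with $N$ leaves.

Given DRTs $T_j$ with leaves $X\setminus\{x_j\}$, the structure $\vee_{j\in[n]}T_j$ is obtained by keeping one copy of each labelled subtree [2]. The root of $T_j$ is the output $y_j$. The complexity of such a union is the sum of $c_{d(v)}$ over its non-input nodes.

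### B. Probabilistic Facts

*Hoeffding's inequality* [9]: a sum of $q$ independent variables, each confined to an interval of length $b$, exceeds its mean by at least $x\ge0$ with probability at most $\exp(-2x^2/(qb^2))$. The same bound holds for the lower tail.

Consider a Galton–Watson tree whose offspring law has mean one and support $\{0\}\cup[2,m]$. The probability $\rho_\ell$ that it has exactly $\ell\ge1$ leaves satisfies [10]
$$\rho_\ell=\Theta(\ell^{-3/2}).\tag{1}$$

## III. Structures with a Prescribed Shape

Let $D$ be a shape with leaf set $\Lambda$. A *labelling* is an injection $\pi:\Lambda\to X$. It *omits* exactly one input and gives a labelled copy $D_\pi$ of $D$.

**Definition 1.** The *complexity* of a family of labellings is that of the union of their copies. A *version* of a node $v$ is the restriction of one of the labellings to the leaves of the subtree at $v$. Let $\nu(v)$ be the number of different versions of $v$. The *positional complexity* of the family is $\sum_{v\text{ internal}}c_{d(v)}\nu(v)$.

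**Problem 1.** Choose labellings $\pi_1,\ldots,\pi_n$, with $\pi_j$ omitting $x_j$, so as to minimize the complexity or the positional complexity. Denote the two minima by $C(D)$ and $\hat C(D)$.

Clearly $nc_2\le C(D)\le\hat C(D)$. For $A\subseteq\Lambda$, let $R(A)$ be the set of internal nodes having a descendant in $A$, and put $r(A)\triangleq\sum_{v\in R(A)}c_{d(v)}$. The first lemma extends the lower bound of [2, Theorem 4].

**Lemma 1.** $C(D)\ge n\min_{v\in\Lambda}r(\{v\})$.

*Proof.* The matrix counting input-output paths of a structure has zeros on the diagonal and ones elsewhere, so it has rank $n$. Suppose that $q$ nodes meet all such paths. Splitting each path at the first of these nodes writes the matrix as a sum of $q$ matrices of rank at most one, so $q\ge n$. By Menger's theorem there are $n$ node-disjoint input-output paths. Each is a leaf-to-root path in a copy of $D$. ∎

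**Definition 2.** Fix a labelling $\pi$ and a set $A\subseteq\Lambda$. Let $g(A)$ be the least increase in complexity caused by adding to $\{\pi\}$ a labelling that omits $\pi(v)$ for each $v\in A$. Define $\hat g(A)$ likewise for positional complexity. By symmetry, neither value depends on $\pi$.

**Lemma 2.** The following statements hold for $(C,g)$ and for $(\hat C,\hat g)$.

1. $C(D)\le c_mN+g(\Lambda)$.
2. The function $g$ is monotone and subadditive, and $g(\{v\})\le r(\{v\})$.
3. If $\pi(B)\subseteq\pi'(A)$ and adding $\pi'$ to $\{\pi\}$ costs $x$, then $g(B)\le g(A)+x$.
4. If $|B|\le|A|$, then $g(B)\le g(A)+r(A\cup B)$.

*Proof.* Part 1 follows from the definitions. Both complexities are weighted sizes of unions of sets, one set for each labelling. This gives monotonicity and subadditivity. It also gives part 3, by first adding $\pi'$ and then adding an optimal family for $\pi'$ and $A$.

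Replacing $\pi(v)$ by the omitted input changes only the internal nodes in $R(\{v\})$, which completes part 2. For part 4, permute the labels within $A\cup B$ so that those of $B$ land in $A$, and use part 3. ∎

The next lemma sends a large set of labels through a fixed set of leaves, one group at a time.

**Lemma 3.** Let $A,B\subseteq\Lambda$ be nonempty, let every leaf of $B$ have depth at most $h$, and put $q=\lceil|B|/|A|\rceil$. There are $A_1,\ldots,A_q\subseteq A$ with $\sum_i|A_i|=|B|$ such that
$$\hat g(B)\le r(B)+\sum_{i=1}^q\bigl(c_mh+r(A)+\hat g(A_i)\bigr).$$

*Proof.* Draw $D$ in the plane and cut $B$, from left to right, into runs $B_1,\ldots,B_q$ of at most $|A|$ leaves. A node of $R(B_i)$ that also lies above an earlier run is an ancestor of the first leaf of $B_i$. Hence $\sum_i r(B_i)\le r(B)+qc_mh$. Now apply Lemma 2(4) to each $B_i$ and a subset $A_i\subseteq A$ of the same size. ∎

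## IV. The Worst Shapes

In this section, we determine $\max_DC(D)$ up to $O(n)$. Section IV-A shows that halving a large set of leaves costs about $\gamma$ per leaf. Section IV-B treats the top of $D$, where halving may be too expensive, and combines the two estimates in Theorem 1.

### A. The Cost of Halving

Call a node *missing* for $A\subseteq\Lambda$ if its parent is in $R(A)$ but it is not in $A\cup R(A)$. Let $\omega(A)$ count the missing nodes.

**Lemma 4.** $r(A)\le\gamma(|A|+\omega(A))$ and $\omega(A\cup B)\le\omega(A)+\omega(B)$.

*Proof.* For nonempty $A$, the tree consisting of $R(A)$ and all its children has $|A|+\omega(A)=1+\sum_{v\in R(A)}(d(v)-1)$ leaves. Also $c_k\le\gamma\log k\le\gamma(k-1)$. For the second claim, a node missing for $A\cup B$ is missing for $A$ or for $B$. ∎

The *truncation* of $D$ at depth $h$ is obtained by deleting all deeper nodes. Let $V(h)$ be its number of leaves. Let $\Delta$ be the largest integer $h\ge1$ with $\log V(h)\ge\sqrt h$. It exists because $2\le V(h)\le N$. Put $V=V(\Delta)$ and $L=\log V$. Since $V\le V(\Delta+1)<2^{\sqrt{\Delta+1}}$, we have
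$$\Delta\le L^2<\Delta+1.\tag{2}$$

Let $A^*$ be the set of leaves of $D$ of depth at most $\Delta$. There are $V-|A^*|$ internal nodes at depth $\Delta$, so
$$2V-|A^*|\le V(\Delta+1)<2^{\sqrt\Delta+1/2}\le\sqrt2\,V.$$
Moreover, $A^*$ and its missing nodes root disjoint subtrees of the truncation at depth $\Delta$. Therefore
$$|A^*|\ge V/2,\qquad |A^*|+\omega(A^*)\le V,\qquad r(A^*)\le\gamma V.\tag{3}$$

**Lemma 5.** For each $t\in[N]$, there is a list of $t$ distinct leaves whose initial segments $B$ all satisfy $\omega(B)\le2m(\sqrt t+L)$.

*Proof.* Put $t^*=\max\{t,\Delta\}$ and truncate at depth $h=4t^*$. Since $h>\Delta$, we have $\log V(h)<2\sqrt{t^*}$. Order the children of each node of the truncation by nondecreasing number of leaves.

Consider the path from the root to the $i$-th leaf from the left, where $i\le t$. A node with a right sibling has at most half the leaves of its parent, so fewer than $2\sqrt{t^*}$ nodes of the path have a right sibling. At most $i-1$ have a left sibling. The leaf thus has depth less than $t+2\sqrt{t^*}<h$, so it is a leaf of $D$. In particular, the truncation has at least $t$ leaves, since otherwise it would equal $D$.

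The nodes missing for the first $i$ leaves are the right siblings along this path. There are at most $2m\sqrt{t^*}\le2m(\sqrt t+L)$ of them. ∎

**Lemma 6.** Let $A$ be a set of $a\ge1$ leaves. Suppose that $\hat g(B)\le\beta|B|$ for all $B\subseteq A$ with $|B|\ge a/2$, and put $\eta=1+(\omega(A)+L)/a$. For each $t\in[a,N]$, there is a set $A_t$ of $t$ leaves with
$$r(A_t)=O(\eta t),\qquad \hat g(A_t)\le t\bigl(\beta+\gamma\log(t/a)+O(\eta)\bigr).$$

*Proof.* We build nested sets $A_1\subset\cdots\subset A_N$ with $|A_t|=t$ and $A_a=A$. Below size $a$ the choice is arbitrary. For $j=1,2,\ldots$, pass from size $2^{j-1}a$ to size $\min\{2^ja,N\}$ by scanning the list of Lemma 5 for the latter size and adding the leaves not yet present.

For $2^{j-1}a<t\le2^ja$, subadditivity gives $\omega(A_t)\le\omega(A)+O(\sqrt t+jL)$. Since $j\le1+\log(t/a)$, Lemma 4 yields
$$r(A_t)/t\le\gamma+O\bigl(\eta\sqrt{a/t}\bigr)\qquad(t\ge a).\tag{4}$$

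For $t>a$, apply Lemma 2(4) to $A_t\setminus A_{\lceil t/2\rceil}$ and $A_{\lfloor t/2\rfloor}$. This gives
$$\hat g(A_t)\le\hat g(A_{\lceil t/2\rceil})+\hat g(A_{\lfloor t/2\rfloor})+r(A_t).$$
Hence $\hat g(A_t)/t\le\hat g(A_{t'})/t'+r(A_t)/t$ for some $t'\in\{\lfloor t/2\rfloor,\lceil t/2\rceil\}$.

Iterate until the size is at most $a$. This takes at most $\lceil\log(t/a)\rceil$ steps and ends at a size of at least $a/2$, where the hypothesis applies. Each step shrinks the size by a factor of at least $3/2$, so the error terms in (4) sum to $O(\eta)$. ∎

### B. The Highest Complexity over All Shapes

It remains to bound $\hat g$ on subsets of $A^*$. We use Kraft's equality to find a cheap set of leaves to which Lemma 3 can be applied.

**Lemma 7.** If $B\subseteq A^*$ and $|B|\ge V/4$, then $\hat g(B)\le(\gamma L+O(1))|B|$.

*Proof.* We will choose a constant $k$ and then a sufficiently large constant $L_0$. If $L\le L_0$, Lemma 2(2) gives $\hat g(B)\le c_m\Delta|B|=O(|B|)$. Assume $L>L_0$. Then $k\le\Delta\le|B|$ by (2), and $r(B)\le4\gamma|B|$ by (3).

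Let $\kappa(v)$ be the sum of $\log d(v')$ over the proper ancestors $v'$ of $v$, and call $2^{-\kappa(v)}$ the *mass* of $v$. The root has mass one, and the mass of an internal node is the sum of its children's masses. The depth of $v$ lies between $\kappa(v)/\log m$ and $\kappa(v)$. For a leaf $v$, we have $\hat g(\{v\})\le\gamma\kappa(v)$. Call a leaf *near* if $\kappa(v)\le\sqrt L$.

*Case 1: there are at least $k$ near leaves.* Let $A$ consist of $k$ of them. Lemma 6 applies with $\beta=\gamma\sqrt L$ and $\eta\le1+m\sqrt L+L/k$. It gives a set $A'$ of $\Delta$ leaves with
$$r(A')+\hat g(A')\le K\Delta(\sqrt L+L/k),$$
where the constant $K$ does not depend on $k$. Apply Lemma 3 to $A'$ and $B$, with $h=\Delta$ and $q\le2|B|/\Delta$. We obtain
$$\hat g(B)/|B|\le4\gamma+2c_m+2K(\sqrt L+L/k).$$
Fix $k\ge4K/\gamma$. For large $L_0$, the right side is at most $\gamma L$.

*Case 2: there are fewer than $k$ near leaves.* Work in the truncation at depth $\Delta$. Its leaves with $\kappa\le\sqrt L$ are exactly the near leaves of $D$. Since $V>k$, it has a leaf with $\kappa>\sqrt L$, and this leaf has depth greater than $k$.

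Choose a sibling of each of its ancestors at depths $1,\ldots,k$. These siblings root disjoint subtrees, so one of the subtrees contains no near leaf. Thus the leaves with $\kappa>\sqrt L$ have total mass at least $2\mu$, where $\mu=m^{-k}/2$.

Put $L'=L+\log(1/\mu)$. The leaves with $\kappa>L'$ have total mass at most $V2^{-L'}=\mu$. Hence those with $\sqrt L<\kappa\le L'$ have total mass at least $\mu$. They lie in $A^*$, because $L'<\Delta$.

Since $\sum_{i\ge1}1/(i(i+1))=1$, there is an $i\ge1$ with the following property. For $z=L'-i+1$, the set $A$ of these leaves with $z-1<\kappa\le z$ has mass at least $\mu/(i(i+1))$. Then $z>\sqrt L$ and $i\le L'$, and $a=|A|$ satisfies
$$\frac{\mu\,2^{z-1}}{i(i+1)}\le a\le\min\{2^z,V\}.$$
It follows that $a\ge\Delta$ for large $L_0$, and that $0\le z-\log a=O(\log(i+1))$.

The nodes with $\kappa\le\log a$ form a tree with at most $a$ leaves and no node of degree one, so there are fewer than $2a$ of them. Each leaf of $A$ has at most $z-\log a$ other proper ancestors. Therefore $r(A)=O(a\log(i+1))$.

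Apply Lemma 3 with $h=\Delta$ and $q\le5|B|/a$, using $\hat g(A')\le\gamma z|A'|$ for $A'\subseteq A$. This gives
$$\hat g(B)/|B|\le\gamma z+O(\log(i+1))=\gamma L-\gamma i+O(\log(i+1))\le\gamma L+O(1).\qquad∎$$

**Theorem 1.** Every shape satisfies $C(D)\le\hat C(D)\le\gamma n\log n+O(n)$. For every $n$, some shape satisfies $C(D)\ge\gamma n\log n-O(n)$.

*Proof.* Apply Lemma 6 with $A=A^*$ and $t=N$. By (3) and Lemma 7, we may take $\beta=\gamma L+O(1)$, and we have $\eta=O(1)$ and $\log(N/|A^*|)\le\log N-L+1$. Thus $\hat g(\Lambda)\le\gamma N\log N+O(N)$, and Lemma 2(1) gives the upper bound.

For the lower bound, let $k$ attain the maximum defining $\gamma$, and put $h=\lfloor\log_kN\rfloor$. In the perfect $k$-ary tree of height $h$, replace one leaf by a binary tree with $N-k^h+1$ leaves. Lemma 1 gives $C(D)\ge nhc_k\ge\gamma n\log n-O(n)$. ∎

When $N$ is a power of $k$, this extremal shape is an isomorphic DRT.

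## V. Typical Shapes

In this section, the *random shape* is obtained by choosing uniformly among all DRTs with leaves $x_1,\ldots,x_N$ and then erasing the labels. Section V-A shows that its degree sequence has regular block statistics at all large scales. Section V-B uses this to move whole blocks of labels while retaining most of the computation inside them.

### A. Blocks in a Random Shape

Choose $\theta>0$ with $\sum_{k=2}^m\theta^{k-1}/(k-1)!=1$. Put $p_k=\theta^{k-1}/k!$ for $k\in[2,m]$ and $p_0=1-\sum_kp_k$. This law has mean one. Let $\xi_1,\xi_2,\ldots$ be independent with this law, put
$$Q_t=1+\sum_{i\le t}(\xi_i-1),$$
and let $\tau$ be the first $t$ with $Q_t=0$. Then $\xi_1,\ldots,\xi_\tau$ is the degree sequence of a Galton–Watson tree in preorder. It may equally be read in breadth-first order. Let $\mathbb P_N$ denote conditioning on $N$ leaves, under which $\tau<2n$.

An ordered tree with $N$ leaves has probability $p_0^N\theta^{N-1}\prod_v1/d(v)!$, and a leaf-labelled DRT has $\prod_vd(v)!$ orderings. Hence the tree under $\mathbb P_N$ has the law of the random shape.

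**Lemma 8.** If an event $\mathcal E$ is determined by $\xi_1,\ldots,\xi_t$, then $\mathbb P_N(\mathcal E)\le O(t^{5/2})\,\mathbb P(\mathcal E)$, uniformly in $N$.

*Proof.* For $t>N/2$, use $1/\rho_N=O(t^{3/2})$. Let $t\le N/2$ and fix the first $t$ letters. We may assume $\tau>t$, since otherwise there are fewer than $N$ leaves.

The remaining letters up to $\tau$ encode $q=Q_t\le mt$ independent trees. These must contain a specified number of leaves, which is at least $N/2$, so one tree must have at least $N/(2q)$ leaves. Choose that tree and condition on the others. By (1), the probability is at most
$$q\max_{\ell\ge N/(2q)}\rho_\ell=O(t^{5/2})\,\rho_N.\qquad∎$$

From now on in this section we use preorder, so every subtree occupies an interval of positions starting at its root. Cut the positions into consecutive *$s$-blocks* of length $s$. The *word* of a block is its sequence of letters. Position $i$ is *$s$-open* if $\sum_{j=i}^{i'}(\xi_j-1)\ge0$ for all $i'\ge i$ in its block. Which positions of a block are open depends only on its word. For $i\le\tau$, being open means that the subtree at $i$ extends beyond the block.

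A tree with more than $\ell$ nodes has more than $\ell/2$ leaves, which has probability $O(\ell^{-1/2})$ by (1). Thus, under $\mathbb P$,
$$\text{an } s\text{-block has } O(\sqrt s)\text{ open positions in expectation.}\tag{5}$$

For a large integer $t$, put
$$t^+=\lfloor t^{1.1}\rfloor,\quad s=\lceil\sqrt{\log t}\,\rceil,\quad u=\lfloor t/s\rfloor,\quad w=\lfloor(1-1/s)u\rfloor,\quad b=\lceil t^{1/4}\rceil.$$
Call the first $u$ of the $s$-blocks the *head*.

**Definition 3.** Fix a sufficiently large constant $K$. The scale $t$ is *good* if the following conditions hold.

- (G1) Among any $w$ consecutive $s$-blocks within $[t^+]$, no word occurs more often than it does in the head.
- (G2) The head contains at most $Kt/\sqrt s$ positions that are $s$-open.
- (G3) The set $[t^+]$ contains at most $t/s^2-b$ positions that are $b$-open.

An ancestor of a node is either in the same $b$-block or $b$-open. So (G3) implies that the first $t^+$ nodes have depth at most $t/s^2$.

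**Lemma 9.** For all sufficiently large $t$ and all $N$, $\mathbb P_N(t\text{ is not good})\le e^{-\sqrt t}$.

*Proof.* We first work under $\mathbb P$, where blocks are independent, and use Hoeffding's inequality.

For (G1), there are $m^s=t^{o(1)}$ words, and each has probability $p\ge t^{-o(1)}$. A violation forces the count of a word, either in the head or in the $w$ blocks, to deviate from its mean by at least $p(u-w)/2=t^{1-o(1)}$. A union bound over words and starting blocks gives failure probability at most $\exp(-t^{1-o(1)})$.

For (G2), the mean is $O(t/\sqrt s)$ by (5), and there are $u$ summands in $[0,s]$. The failure probability is again at most $\exp(-t^{1-o(1)})$.

For (G3), the mean is $O(t^{0.975})$ and the threshold is $t^{1-o(1)}$. There are $O(t^{0.85})$ summands in $[0,b]$, so the failure probability is at most $\exp(-t^{0.65-o(1)})$.

All three events are determined by the first $2t^+$ letters, so Lemma 8 completes the proof. ∎

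### B. The Lowest Complexity of a Random Shape

Let $P_t$ be the set of leaves among the first $t$ nodes. Suppose that $t$ is large and good and that $t\le t'\le\min\{t^+,\tau\}$.

**Construction 1.** Let $\pi$ be a labelling, $H$ the head, and $W$ a run of at most $w$ consecutive $s$-blocks within $[t']$.

Step 1: Choose a permutation $\sigma$ of the blocks of $H\cup W$ that preserves words and maps $W$ into $H$. It exists by (G1).

Step 2: For each block $I$ of $H\cup W$, move the labels of its leaves to the corresponding places of $\sigma(I)$. Keep all other labels, and return the resulting labelling $\pi'$.

**Lemma 10.** Under these assumptions,
$$g(P_{t'})\le\Bigl(\frac{t'}{ws}+1\Bigr)\bigl(g(P_t)+O(t/\sqrt s)\bigr),\qquad \hat g(P_{t'})\le\Bigl(\frac{t'}{ws}+1\Bigr)\bigl(\hat g(P_t)+O(t)\bigr).$$

*Proof.* Cut the full $s$-blocks within $[t']$ into at most $t'/(ws)+1$ runs of at most $w$ blocks. For each run $W$, Construction 1 moves the labels of $W$ into $P_t$.

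A node whose subtree meets $H\cup W$ either lies in $H\cup W$ or is an ancestor of the first node of $W$. So at most $2t+t/s^2$ nodes receive a new version, and adding $\pi'$ has positional cost $O(t)$.

Now consider a node of a block $\sigma(I)$ that is not $s$-open. Its subtree lies inside the block. Under $\pi'$, this labelled subtree equals the subtree of the corresponding node of $I$ under $\pi$, so it is already present in the union. By (G1) and (G2), at most $2Kt/\sqrt s$ nodes of $H\cup W$ are $s$-open. Adding $\pi'$ therefore increases the complexity by only $O(t/\sqrt s)$.

Apply Lemma 2(3) to each run. Fewer than $s$ leaves of $P_{t'}$ lie outside the full blocks. By Lemma 2(2), they cost at most $s\cdot c_mt/s^2$ in total, which the error terms absorb. ∎

**Theorem 2.** For the random shape, uniformly in $n\ge3$ and $\lambda\ge1$,
$$\mathbb P_N\bigl(C(D)>\lambda n\bigr)=O\bigl(e^{-\lambda^{1/3}}\bigr).$$
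In particular, $\mathbb E\,C(D)=\Theta(n)$.

*Proof.* Let $t_0$ be a large constant, put $t_{i+1}=t_i^+$, and let $s_i$ be the value of $s$ at scale $t_i$. Since $\log t_{i+1}\ge1.05\log t_i$, the series $\sum_is_i^{-1/2}$ converges.

Let $T$ be the least $t_j$ such that $t_j,t_{j+1},\ldots$ are all good, with $T=\infty$ if there is none. If $T>\lambda\ge t_0$, then some $t_i>\lambda^{1/1.1}$ is not good. Lemma 9 gives
$$\mathbb P_N(T>\lambda)=O\bigl(e^{-\lambda^{0.4}}\bigr).\tag{6}$$
It suffices to prove $C(D)=O(nT)$.

Lemma 2(2) gives $g(P_t)\le c_mt^2$, which settles the case $\tau\le T$. Otherwise, choose $J$ with $T\le t_J<\tau\le t_{J+1}$, and put $\phi_i=g(P_{t_i})/t_i$. At scale $T$ we have $\phi_i\le c_mT$. Since $ws=t(1-O(1/s))$, Lemma 10 gives
$$\phi_{i+1}\le\bigl(1+O(1/s_i)\bigr)\bigl(\phi_i+O(s_i^{-1/2})\bigr)\qquad(T\le t_i<t_J).$$
The factors have bounded product and the additive terms have bounded sum, so $\phi_J=O(T)$. One more application of Lemma 10, with $t=t_J$ and $t'=\tau$, gives $g(\Lambda)=O(\tau T)$. Lemma 2(1) finishes the proof. ∎

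For $\hat g$, the same recursion has additive term $O(1)$ at each of its $O(\log\log n)$ steps. Hence
$$\hat C(D)=O\bigl(n(T+\log\log n)\bigr).\tag{7}$$

## VI. Reuse Restricted to the Same Position

In this section, we show that Theorem 2 depends on reuse between different positions. Section VI-A bounds $\hat C(D)$ from below in terms of the growth of the levels of $D$. Section VI-B applies the bound to the best shape and to the random shape.

### A. A Lower Bound from Level Sizes

Fix labellings $\pi_1,\ldots,\pi_n$ as in Problem 1. For a leaf $v$, note that $\nu(v)$ is the number of different labels it receives.

**Lemma 11.** Let $A,B\subseteq\Lambda$ together contain all leaves of depth at most $h$, and suppose that $\sum_{v\in B}\nu(v)\le n/2$. Then the internal nodes at depth $h$ have, in total, at least $\frac{n}{2(|A|+1)}-1$ versions.

*Proof.* Let $X'$ be the set of inputs that never label a leaf of $B$, so $|X'|\ge n/2$. For each version of an internal node at depth $h$, take the indicator vector of its label set, restricted to $X'$. Let $\mathcal W\subseteq\mathbb R^{X'}$ be the span of these vectors and the all-ones vector.

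For $x_j\in X'$, subtract from the all-ones vector the vectors used by $\pi_j$. The support of the result contains $x_j$, and otherwise contains only labels that $\pi_j$ places in $A$. We thus obtain vectors in $\mathcal W$ whose supports have size at most $|A|+1$ and cover $X'$. The supports of a maximal independent subset of them also cover $X'$. Hence $\dim\mathcal W\ge|X'|/(|A|+1)$. ∎

**Lemma 12.** Suppose that $\sum_{v\text{ internal}}\nu(v)\le\lambda n$ for a positive integer $\lambda$. Let $F$ be a nondecreasing integer-valued function such that, for every $h\ge0$, $D$ has fewer than $F(h)$ leaves of depth at most $h$. Define $z_0=F(0)$ and $z_{i+1}=F(4\lambda z_i)$. Then $z_{2m\lambda}>n/4$.

*Proof.* Put $h_0=0$ and $h_{i+1}=4\lambda z_i$, so that $z_i=F(h_i)$. Both sequences are nondecreasing. Suppose that $z_{2m\lambda}\le n/4$, and let $i<2m\lambda$. Let $A$ be the set of leaves of depth at most $h_i$, and let $B_i$ be the set of leaves with depth in $(h_i,h_{i+1}]$.

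If $\sum_{v\in B_i}\nu(v)\le n/2$, Lemma 11 gives at least $n/(2z_i)-1\ge n/(4z_i)$ versions of internal nodes at each depth $0,\ldots,h_{i+1}$. Their total exceeds $\lambda n$, which is impossible.

So each of the $2m\lambda$ disjoint sets $B_i$ has more than $n/2$ versions, and $\sum_{v\in\Lambda}\nu(v)>m\lambda n$. But a leaf has no more versions than its parent, so this sum is at most $m\lambda n$. This is a contradiction. ∎

### B. The Lowest Positional Complexity

**Theorem 3.**

1. $\min_D\hat C(D)=\Theta(n\log^*n)$.
2. For the random shape, $\hat C(D)=\Theta(n\log\log n)$ with probability tending to one.

*Proof.* For both lower bounds, apply Lemma 12 to optimal labellings with $\lambda=\lceil\hat C(D)/(c_2n)\rceil$.

*Part 1, lower bound.* Every shape admits $F(h)=m^{h+1}$. Put $z_i'=\max\{z_i,\lambda,K\}$ for a large constant $K$. Then $\log\log z'_{i+1}\le z'_i$. Lemma 12 gives $\log^*n\le4m\lambda+\log^*\lambda+O(1)$, so $\lambda=\Omega(\log^*n)$.

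*Part 1, upper bound.* Take nodes $v_0,v_1,\ldots$, with root $v_0$. The left subtree of $v_i$ is a perfect binary tree with $2^i$ leaves, and its right child is $v_{i+1}$. Keep the first $N$ leaves and their ancestors, and suppress nodes with one child.

Let $B_t$ be the set of the first $t$ leaves. Their depths and $\omega(B_t)$ are at most $2\log t+1$, so $r(B_t)=O(t)$ by Lemma 4. For $t\ge3$ and $a=\lceil\log t\rceil$, Lemma 3 gives
$$\hat g(B_t)/t\le(1+a/t)\bigl(\hat g(B_a)/a+O(1)\bigr).$$
Starting from $t=N$, the iteration takes $O(\log^*n)$ steps, and the factors $1+a/t$ have bounded product. Thus $\hat C(D)=O(n\log^*n)$.

*Part 2.* The upper bound follows from (6) and (7). For the lower bound, read $\xi$ in breadth-first order and put $Z=\lceil\log n\rceil$. By Lemma 8 and Hoeffding's inequality,
$$\mathbb P_N\bigl(Q_t>Zt^{2/3}\text{ for some }t\ge1\bigr)\le\sum_{t\ge1}O(t^{5/2})\,e^{-2(Z-1)^2t^{1/3}/m^2}\longrightarrow0.$$

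Assume that this event does not occur, and let $M_h$ count the nodes of depth at most $h$. Then $M_{h+1}=M_h+Q_{M_h}\le M_h+ZM_h^{2/3}$, so $M_{h+1}^{1/3}\le M_h^{1/3}+Z/3$. Since the root is not a leaf, we may take $F(h)=(1+Zh)^3$.

Now $z_0=1$ and $z_{i+1}\le(5\lambda Zz_i)^3$. Lemma 12 yields
$$\log(n/4)<3^{2m\lambda+1}\log(5\lambda Z).$$
Hence either $\lambda>Z$ or $3^{2m\lambda}=\Omega(\log n/\log\log n)$. In both cases $\lambda=\Omega(\log\log n)$. ∎

## VII. Conclusion

We have studied structures in which all outgoing messages use one prescribed shape. For fixed maximum fan-in and fixed positive node costs, the results are as follows.

| | Best shape | Random shape | Worst shape |
|---|---|---|---|
| $C(D)$ | $\Theta(n)$ | $\Theta(n)$ in expectation | $\gamma n\log n+O(n)$ |
| $\hat C(D)$ | $\Theta(n\log^*n)$ | $\Theta(n\log\log n)$ with high probability | $\gamma n\log n+O(n)$ |

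The results are asymptotic, and the constants other than $\gamma$ have not been optimized. The random shape is uniform over leaf-labelled DRTs; we have not treated the uniform distribution on unlabelled shapes. Two further questions are whether $C(D)/n$ has a limiting distribution for the random shape, and whether $C(D)$ can be approximated within a constant factor in polynomial time for a given $D$.

## References

[1] X. He, K. Cai, and L. Zhou, "A class of optimal structures for node computations in message passing algorithms," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2009.02535.

[2] T. Lu, X. He, and X. Tang, "Two classes of optimal multi-input structures for node computations in message passing algorithms," arXiv:2407.08941, 2024.

[3] T. Lu, X. He, X. Tang, and X. Ma, "Complexity–latency tradeoffs for two-input extrinsic computation structures," arXiv:2612.43582, 2026.

[4] M. Meidlinger, A. Balatsoukas-Stimming, A. Burg, and G. Matz, "Quantized message passing for LDPC codes," arXiv:1512.00210, 2015.

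[5] P. Joulani, A. György, and C. Szepesvári, "Fast cross-validation for incremental learning," in *Proc. IJCAI*, 2015; arXiv:1507.00066.

[6] I. Sergeev, "On additive complexity of a sequence of matrices," arXiv:1209.1645, 2012.

[7] L. G. Valiant, "Graph-theoretic properties in computational complexity," *J. Comput. Syst. Sci.*, vol. 13, 1976.

[8] P. Flajolet, P. Sipala, and J.-M. Steyaert, "Analytic variations on the common subexpression problem," in *Proc. ICALP*, 1990.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[10] I. Kortchemski, "Invariance principles for Galton–Watson trees conditioned on the number of leaves," *Stochastic Process. Appl.*, vol. 122, 2012.
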